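# A cube-root barrier for convex smoothers at change-points in derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that no convex penalty recovers a jump in the first derivative (a kink) of a regression function at the optimal uniform rate. Take $n$ equispaced observations of $(x-\theta)_+$ in Gaussian noise, with $\theta$ unknown. The optimal uniform error is of order $n^{-1/2}$. Every least squares estimator with a convex penalty, every posterior mean under a log-concave prior and, more generally, every nonexpansive smoother has error of order at least $n^{-1/3}$. For a fixed number $K$ of separated kinks, and a data-driven choice among $M\le n^{K/6}$ nonexpansive smoothers, the best rate is exactly $n^{-1/3}M^{-1/K}$. With $d\log n$ kinks, even an oracle choice of $d$ penalty weights in $[e^{-n},e^n]$ does not improve on $n^{-1/3}$. Up to logarithmic factors, we also find the rates in $L_p$ for $p>2$, for a kink on a smooth background, and in uniform norm for the singularities $(x-\theta)_+^\alpha$ with $\alpha>1$. When $1<\alpha<3/2$, convex penalties, nonexpansive smoothers and unrestricted estimators have three different rates.

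# 1 Introduction

## 1.1 Aims and motivations

Cheng and Raimondo (2008) developed a kernel method for detecting and locating kinks. One of their motives was practical: on their data sets standard smoothers flattened the sharp peaks, while a fit made after locating the kinks did not. A popular alternative is to keep a single convex optimisation problem and to choose a penalty that favours kinks, as trend filtering does (Tibshirani, 2014).

Our aim is to decide whether some convex penalty, however well designed, can replace the location step. For the uniform error of the fitted curve the answer is no. This remains so when the penalty is built with full knowledge of the function, apart from the position of its kink.

## 1.2 Model and assumptions

We observe

$$Y_i=f(x_i)+\xi_i,\qquad x_i=i/n,\quad i=1,\dots,n, \tag{1}$$

with independent $N(0,\sigma^2)$ errors. Functions are identified with their values on the design. We write $\langle u,v\rangle=n^{-1}\sum u_iv_i$, $\|v\|_p=(n^{-1}\sum|v_i|^p)^{1/p}$ and $\|v\|=\|v\|_2$.

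A *smoother* is a map $T:\mathbb R^n\to\mathbb R^n$. It is *nonexpansive* if $\|T(y)-T(y')\|\le\|y-y'\|$ for all $y,y'$. It is *convex* if

$$T(y)=\arg\min_g\left\{\tfrac12\|y-g\|^2+J(g)\right\} \tag{2}$$

for a proper, lower semicontinuous, convex $J:\mathbb R^n\to(-\infty,\infty]$. Convex smoothers are nonexpansive (Moreau, 1965). A smoother may depend on $n$, $\sigma$ and the function class.

Our basic family has $K$ separated kinks:

$$f_\theta(x)=\sum_{k=1}^K(x-\theta_k)_+,\qquad \theta\in\Theta_K=\prod_{k=1}^K\Big[\frac{2k-1}{2K+1},\frac{2k}{2K+1}\Big]. \tag{3}$$

Other jump sizes are obtained by rescaling the data. Adding a fixed function to (3) changes nothing.

For $\alpha\ge1$ let $\mathcal K_\alpha=\{(x-\theta)_+^\alpha:1/3\le\theta\le2/3\}$. For an integer $s\ge2$ and $L\ge1$, let $\mathcal F_s$ consist of the continuous functions that equal $f_-$ on $[0,\theta]$ and $f_+$ on $[\theta,1]$. Here $\theta\in[1/3,2/3]$, the functions $f_\pm\in C^s[0,1]$ have derivatives of orders $0,\dots,s$ bounded by $L$, and $f_+'(\theta)-f_-'(\theta)=1$. Note that $\mathcal K_1\subset\mathcal F_s$. The risk over a class $\mathcal F$ is

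$$\mathcal R_p(T,\mathcal F)=\sup_{f\in\mathcal F}\big(E\|T(Y)-f\|_p^2\big)^{1/2}.$$

Positive constants $c,C$ may depend on $\sigma,\alpha,p,s,L$. They do not depend on $K$ unless we say so.

## 1.3 Results and contribution

The main result is Theorem 1. For $\theta$ uniform on $\Theta_K$, it bounds the probability that any one of $M$ nonexpansive smoothers comes uniformly close to $f_\theta$. The bound is exponential in $K$, which is why it survives data-driven tuning. Theorem 2 shows that the resulting rate $n^{-1/3}M^{-1/K}$ is sharp for fixed $K$ and $M\le n^{K/6}$.

Theorems 3–5 give the following minimax rates for $\mathcal R_p$. The second row is exact, and the others hold up to logarithmic factors.

| Class and loss | Convex | Nonexpansive | Unrestricted |
|---|---|---|---|
| $\mathcal K_1$, $2<p\le\infty$ | $n^{-(p+1)/(3p)}$ | $n^{-(p+1)/(3p)}$ | $n^{-1/2}$ |
| $\mathcal K_1$, $p=2$ | $(\log n/n)^{1/2}$ | $(\log n/n)^{1/2}$ | $n^{-1/2}$ |
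| $\mathcal F_s$, $p=\infty$ | $n^{-1/3}$ | $n^{-1/3}$ | $n^{-s/(2s+1)}$ |
| $\mathcal K_\alpha$, $1<\alpha<3/2$, $p=\infty$ | $n^{-\alpha/3}$ | $n^{-(2\alpha-1)/(2\alpha+1)}$ | $n^{-1/2}$ |
| $\mathcal K_\alpha$, $\alpha\ge3/2$, $p=\infty$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |

The mechanism is geometric. Rounding a kink over a width $n^{-1/3}$ cannot be reliably detected. As the location moves, the rounded function moves more slowly in $L_2$ than the sharp one. A smoother that restores the kink in the right place must therefore expand distances.

## 1.4 Related work

For the *location* of a kink, Raimondo (1998) obtained the rate $n^{-1/3}$ with wavelets. Goldenshluger et al. (2006) and Cheng and Raimondo (2008) obtained faster rates by using smoothness away from the kink. Bengs and Holzmann (2019) constructed confidence sets. Our results concern the fitted curve.

Linear estimators (Donoho and Johnstone, 1998) and Gaussian priors (Agapiou and Wang, 2024) are known to be suboptimal for spatially inhomogeneous functions. The remedies in those papers, soft thresholding and Laplace priors, belong to the class that we show to be suboptimal at kinks.

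The closest lower bounds for penalised estimators concern squared error in high-dimensional regression. Zhang et al. (2017) treat coordinate-separable penalties on specially constructed designs. Bellec (2018b) bounds the error of a seminorm penalty in terms of that penalty. Celentano and Montanari (2022) and Tan et al. (2026) find gaps in the limiting risk of convex penalties under proportional asymptotics. To our knowledge, no polynomial gap valid for all convex penalties was known in model (1).

It is classical that nonexpansive nearest-point maps characterise convex sets (Phelps, 1957), and that curvature controls their Lipschitz constants (Federer, 1959). Our lower bounds can be read as statistical versions of these facts. The use of Kirszbraun's extension theorem to construct stable nonlinear approximations appears in Cohen et al. (2022).

## 1.5 Paper organisation

Section 2 gives examples and a deterministic separation lemma. Section 3 states the optimal rates. Section 4 treats tuning, Bayesian methods and smooth backgrounds. The proofs are in Section 5.

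# 2 Nonexpansive smoothers and rounded kinks

## 2.1 Examples

**Example 1.** Smoothing splines, trend filtering, soft thresholding in an orthonormal basis and the lasso fit in any dictionary are convex smoothers. So is least squares over a closed convex set.

**Example 2.** Under a log-concave prior on $\mathbb R^n$, the Jacobian of the posterior mean is $\sigma^{-2}$ times the posterior covariance. This covariance is at most $\sigma^2I$ (Brascamp and Lieb, 1976), so the posterior mean is nonexpansive.

**Example 3.** Linear smoothers of operator norm at most one are nonexpansive. So are averages and compositions of nonexpansive maps, which include cycle-spinning and networks with 1-Lipschitz layers.

## 2.2 Rounding a kink

Throughout, either $\alpha=1$, or $\alpha>1$ and $K=1$. Put $\phi(u)=u_+^\alpha$, $f_\theta=\sum_k\phi(\cdot-\theta_k)$ and $\beta=\min(\alpha,3/2)$. For a width $t$ with $100/n\le t\le1/(100K)$, define

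$$\gamma(u)=\frac1{2t}\int_{-t}^t\phi(u+v)\,dv,\qquad b=\gamma-\phi,\qquad g_\theta=\sum_k\gamma(\cdot-\theta_k),\qquad b_\theta=g_\theta-f_\theta .$$

By convexity, $b\ge0$ and $\gamma''\ge0$. When $\alpha=1$,

$$b(u)=\frac{(t-|u|)_+^2}{4t},\qquad \gamma''(u)=\frac{\mathbf 1(|u|<t)}{2t}. \tag{4}$$

With $\Delta=\theta'-\theta$, Taylor's formula reads

$$g_{\theta'}-g_\theta=-\sum_k\Delta_k\,\gamma'(\cdot-\theta_k)+\sum_kR_{\theta_k,\theta_k'},\qquad R_{u,u'}=\int_u^{u'}(u'-v)\,\gamma''(\cdot-v)\,dv\ge0. \tag{5}$$

We write $|\Delta|_1$, $|\Delta|$ and $|\Delta|_\infty$ for the usual norms on $\mathbb R^K$.

**Lemma 1.** *For $u,u'\in[t,1-t]$:*

*(a) $\|R_{u,u'}\|_1\le C(u'-u)^2$. If $|u'-u|\ge t$, then $\langle b(\cdot-u),R_{u,u'}\rangle\ge c\,t^{2\alpha}|u'-u|$.*

*(b) $\|b(\cdot-u)\|_1\le Ct^2$ and $\|b(\cdot-u)\|_\infty\le Ct^\beta$. If $\alpha<3/2$, then $\|b(\cdot-u)\|^2\le Ct^{2\alpha+1}$.*

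*(c) $\|b(\cdot-u)-b(\cdot-u')\|^2\le Ct^{2\beta-1}(u'-u)^2$ and $\|\gamma''(\cdot-u)\|^2\le Ct^{2\beta-3}\log(1/t)$.*

## 2.3 A separation lemma

The next lemma involves no probability. Whatever the noise vector, a smoother that is nearly nonexpansive can undo the rounding only on a small set of locations.

**Lemma 2.** *Let $r>0$, let $T$ have Lipschitz constant at most $1+r/K$, and fix $\xi\in\mathbb R^n$. Put*

$$G=\{\theta\in\Theta_K:\|T(g_\theta+\xi)-f_\theta\|_\infty\le r\}.$$

*(a) If $\alpha=1$, then $\operatorname{vol}(G)/\operatorname{vol}(\Theta_K)\le\{C(r/t+Kt)\}^K$.*

*(b) If $1<\alpha<3/2$ and $K=1$, then $\operatorname{vol}(G)\le C(r+t^2)\,t^{1-2\alpha}$.*

# 3 Optimal rates

## 3.1 Uniform loss

The benchmark is simple. We have $f_\theta(x)=\max_{0\le k\le K}(kx-S_k)$, where $S_k=\theta_1+\dots+\theta_k$. Estimate $S_k$ from the average of the data on the gap after the $k$th interval in (3), and substitute. For $K\le n/10$, the uniform error is $O_P(\{K\log(2K)/n\}^{1/2})$.

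**Theorem 1.** *Let $\theta$ be uniform on $\Theta_K$ and independent of the noise, and take $f=f_\theta$ as in (3). There is $C=C(\sigma)$ such that, for all $n,K,M\ge1$, all $r>0$ and all smoothers $T_1,\dots,T_M$ with Lipschitz constants at most $1+r/K$,*

$$P\Big(\min_{j\le M}\|T_j(Y)-f_\theta\|_\infty\le r\Big)\le M^{1/2}\Big\{C\big(rn^{1/3}+Kn^{-1/3}\big)\Big\}^{K/2}. \tag{6}$$

Fix $K$, let $M\le n^{K/6}$ and take $r=\eta\,n^{-1/3}M^{-1/K}$. The right side of (6) is then at most $\{C(\eta+Kn^{-1/6})\}^{K/2}$. So the error is of order at least $n^{-1/3}M^{-1/K}$ with high probability, for most locations, even if an oracle picks the smoother.

**Theorem 2.** *Fix $K$ and $\varepsilon>0$. There is $C=C(K,\sigma,\varepsilon)$ such that the following holds for large $n$ in the family (3).*

*(a) For every $M\ge1$ there are nonexpansive $T_1,\dots,T_M$ and a data-driven index $\hat\jmath$ such that*

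$$\sup_{\theta\in\Theta_K}P_\theta\Big(\|T_{\hat\jmath}(Y)-f_\theta\|_\infty>C\big(n^{-1/3}M^{-1/K}+n^{-1/2}\big)\Big)\le\varepsilon .$$

*(b) There is a smoother $T^*$ with Lipschitz constant at most $1+Cn^{-1/3}$ such that*

$$\sup_{\theta\in\Theta_K}P_\theta\big(\|T^*(Y)-f_\theta\|_\infty>Cn^{-1/2}\big)\le\varepsilon .$$

**Remark 1.** Theorems 1 and 2 identify two thresholds. To reach the rate $n^{-1/2}$, one must either select among about $n^{K/6}$ nonexpansive smoothers, or, with a single smoother, allow an expansion of order $n^{-1/3}$. Each of these is also sufficient.

**Remark 2.** Theorem 1 also holds for convex penalties combined with a loss $n^{-1}\sum\rho_i(y_i-g_i)$, provided $0<c_1\le\rho_i''\le c_2$. The constant then depends on $c_2/c_1$. The modification is given after the proof of Lemma 2.

## 3.2 Integrated loss

**Theorem 3.** *For large $n$, every nonexpansive smoother satisfies*

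$$\mathcal R_p(T,\mathcal K_1)\ge c\,n^{-(p+1)/(3p)}\quad(2<p\le\infty),\qquad \mathcal R_2(T,\mathcal K_1)\ge c\,(\log n/n)^{1/2}.$$

By Theorem 5 below, with $s$ large, a convex smoother attains the first bound up to a logarithmic factor.

The second bound is attained exactly. If $f$ is convex with $q$ affine pieces, least squares over convex sequences has $E\|T(Y)-f\|^2\le Cq\log(en)/n$ (Bellec, 2018a). Theorem 3 shows that no change of convex penalty removes this logarithm.

## 3.3 Cusps and higher derivatives

On $\mathcal K_\alpha$, inverting the mean of the data estimates $\theta$, and hence $f$, at the rate $n^{-1/2}$.

**Theorem 4.** *Let $\alpha>1$ and $\beta=\min(\alpha,3/2)$. For large $n$,*

$$c\,n^{-\beta/3}\le\inf_{T\text{ convex}}\mathcal R_\infty(T,\mathcal K_\alpha)\le C\,n^{-\beta/3}\log n,$$

$$c\,n^{-\frac{2\beta-1}{2\beta+1}}\le\inf_{T\text{ nonexpansive}}\mathcal R_\infty(T,\mathcal K_\alpha)\le C\,n^{-\frac{2\beta-1}{2\beta+1}}\log n .$$

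For $1<\alpha<3/2$ we have $\alpha/3<(2\alpha-1)/(2\alpha+1)<1/2$, so the three classes of estimators are polynomially separated. Among the integers $\alpha\ge1$, only $\alpha=1$ gives a polynomial gap.

# 4 Consequences for smoothing

## 4.1 Tuning

Let $J_1,\dots,J_d:\mathbb R^n\to[0,\infty]$ be convex and lower semicontinuous, with $J_l(0)=0$. Let $T_\lambda$ be the smoother (2) with $J=\sum_l\lambda_lJ_l$.

**Corollary 1.** *Fix $d$, and let $48d\le K\le n^{1/7}$. In the setting of Theorem 1, for large $n$,*

$$P\Big(\inf_{\lambda\in[e^{-n},e^n]^d}\|T_\lambda(Y)-f_\theta\|_\infty\le c\,n^{-1/3-8d/K}\Big)\le2n^{-d/2}.$$

The infimum covers cross-validation and every other rule for choosing $\lambda$ in this range. Any fixed $K>48d$ gives a polynomial gap. For $K=\lceil d\log n\rceil$ the error exceeds a constant times $n^{-1/3}$, whereas the benchmark of Section 3.1 is within logarithmic factors of $n^{-1/2}$.

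## 4.2 Log-concave priors

**Corollary 2.** *Let $\Pi$ be a mixture of $M$ log-concave probability measures on $\mathbb R^n$. In the setting of Theorem 1, the probability that*

$$\Pi\big(g:\|g-f_\theta\|_\infty\le r\mid Y\big)\ge2/3$$

*is at most the right side of (6).*

Thus no log-concave prior has a uniform posterior contraction rate faster than $n^{-1/3}$ on $\mathcal K_1$.

## 4.3 A kink on a smooth background

**Theorem 5.** *Let $s\ge2$, $2<p\le\infty$ and $\nu=\min\{s/(2s+1),\,(p+1)/(3p)\}$. For large $n$:*

*(a) every nonexpansive smoother has $\mathcal R_p(T,\mathcal F_s)\ge c\,n^{-\nu}$;*

*(b) some convex smoother has $\mathcal R_p(T,\mathcal F_s)\le C(\log n/n)^\nu$;*

*(c) some estimator has $\mathcal R_\infty(T,\mathcal F_s)\le C(\log n/n)^{s/(2s+1)}$.*

Fitting the kink therefore gives a polynomial gain over all convex smoothers exactly when $p>(2s+1)/(s-1)$. For $s=2$ and $p=\infty$, the comparison is between $n^{-1/3}$ and $n^{-2/5}$.

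Part (b) is a standard thresholding argument (Donoho et al., 1995). Part (c) is a noisy analogue of subcell resolution (Aràndiga et al., 2005). We prove both for completeness.

## 4.4 Concluding remarks

The lower bounds concern the output of the smoother itself. They do not cover nonconvex penalties, locally selected bandwidths, or a refit after locations have been read from a convex fit. The smoothers in Theorem 2 come from an extension theorem, and we do not claim that they are convex or easy to compute.

# 5 Mathematical appendix

We use the following consequence of the Cauchy–Schwarz inequality. For $v\in\mathbb R^n$ and measurable $\Phi\ge0$,

$$E\,\Phi(\xi+v)\le\exp\{n\|v\|^2/(2\sigma^2)\}\,\{E\,\Phi(\xi)^2\}^{1/2}. \tag{7}$$

Let $W(x)=n^{-1}\sum_{i:x_i>x}\xi_i$ and $W^*=\sup_x|W(x)|$. Doob's inequality gives $EW^*\le2\sigma n^{-1/2}$. Since $\gamma'$ is nonnegative, nondecreasing and bounded on $[-1,1]$, summation by parts gives

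$$|\langle\xi,\gamma'(\cdot-u)\rangle|\le CW^*,\qquad u\in[0,1]. \tag{8}$$

**Proof of Lemma 1.** For $\alpha=1$ the upper bounds follow from (4), because $nt\ge100$.

For $\alpha>1$, the functions $t^{-\alpha}b(tu)$ and $t^{2-\alpha}\gamma''(tu)$ do not depend on $t$. They are bounded on compact sets, as is the derivative of the first. Taylor's formula for $u>2t$ then gives

$$\gamma''(u)+t^{-2}b(u)\le C(t+|u|)^{\alpha-2},\qquad |b'(u)|\le Ct^2(t+|u|)^{\alpha-3}.$$

Summing over the design gives the upper bounds. For $R_{u,u'}$ and for the increments of $b$, also apply Minkowski's integral inequality.

For every $\alpha\ge1$, we have $b\ge ct^\alpha$ and $\gamma''\ge ct^{\alpha-2}$ on $[-t/2,t/2]$. Hence $\langle b(\cdot-u),\gamma''(\cdot-v)\rangle\ge ct^{2\alpha-1}$ when $|v-u|\le t/4$. Restricting the integral in (5) to these $v$ proves the lower bound in (a). $\square$

**Proof of Lemma 2.** Put $e_\theta=T(g_\theta+\xi)-f_\theta$ and $s_\theta=b_\theta-e_\theta=g_\theta-T(g_\theta+\xi)$. The Lipschitz assumption gives

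$$\langle s_{\theta'}-s_\theta,\,g_{\theta'}-g_\theta\rangle\ge-\frac rK\|g_{\theta'}-g_\theta\|^2\ge-Cr|\Delta|^2. \tag{9}$$

Define $V(\theta)\in\mathbb R^K$ by $V_k(\theta)=-\langle s_\theta,\gamma'(\cdot-\theta_k)\rangle$.

Fix $z\in[0,t)^K$, and take distinct $\theta,\theta'$ in $G_z=G\cap(z+t\mathbb Z^K)$. Each $|\Delta_k|$ is either zero or at least $t$. By (5), Lemma 1(a), $b\ge0$ and $\|e_\theta\|_\infty\le r$,

$$\langle s_\theta,g_{\theta'}-g_\theta\rangle\ge V(\theta)\cdot\Delta+ct^{2\alpha}|\Delta|_1-Cr|\Delta|^2 .$$

Add the same inequality with $\theta$ and $\theta'$ exchanged, and use (9). We obtain

$$\{V(\theta')-V(\theta)\}\cdot\Delta+C_1r|\Delta|^2\ge2ct^{2\alpha}|\Delta|_1 .$$

Set $Q_k(\theta)=V_k(\theta)+C_1r(\theta_k-1)$. The left side equals $\{Q(\theta')-Q(\theta)\}\cdot\Delta$, so

$$|Q(\theta')-Q(\theta)|_\infty\ge2ct^{2\alpha}. \tag{10}$$

Distinct points of $G_z$ are therefore mapped by $Q$ to distinct half-open cubes of a grid with side $2ct^{2\alpha}$. It remains to count the available cubes.

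Let $\alpha=1$ and set $Q_{K+1}=0$. The function $\gamma'(\cdot-\theta_k)-\gamma'(\cdot-\theta_{k+1})$ takes values in $[0,1]$. It is supported on an interval of length $C/K$ that meets only two of the bumps of $b_\theta$. The same is true of $\gamma'(\cdot-\theta_K)$ on $[0,1]$. Hence, for $\theta\in G$,

$$|Q_k(\theta)-Q_{k+1}(\theta)|\le C(r/K+t^2),\qquad k=1,\dots,K.$$

Choosing the grid coordinates of $Q_K,\dots,Q_1$ in turn gives

$$\#G_z\le\Big\{C\Big(\frac r{Kt^2}+1\Big)\Big\}^K.$$

Now $\operatorname{vol}(G)=\int_{[0,t)^K}\#G_z\,dz$ and $\operatorname{vol}(\Theta_K)=(2K+1)^{-K}$. This proves (a).

In case (b), $|Q(\theta)|\le C(r+t^2)$ by Lemma 1(b). Thus $\#G_z\le C(r+t^2)t^{-2\alpha}$, and integration over $z$ completes the proof. $\square$

For Remark 2, write $\rho'$ for the coordinatewise derivative of the loss. Since $\rho'(y-T(y))$ is a subgradient of $J$ at $T(y)$, and both $\rho'$ and $\partial J$ are monotone, the map $y\mapsto\rho'(y-T(y))$ is monotone. So (9) holds for $s_\theta=\rho'(\xi+b_\theta-e_\theta)-\rho'(\xi)$. This vector is $b_\theta-e_\theta$ multiplied coordinatewise by numbers in $[c_1,c_2]$, and the rest of the proof is unchanged.

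**Proof of Theorem 1.** Take $t=n^{-1/3}$. If $Kt>1/100$, the bound is trivial for $C\ge100$. Otherwise Lemma 2 applies.

Let $A_\theta=\{y:\min_j\|T_j(y)-f_\theta\|_\infty\le r\}$. By Lemma 2(a), applied conditionally on $\xi$, and a union bound,

$$P(g_\theta+\xi\in A_\theta)\le M\{C(r/t+Kt)\}^K .$$

The $K$ bumps of $b_\theta$ have disjoint supports, so $n\|b_\theta\|^2\le CKnt^3=CK$. For each $\theta$, (7) gives

$$P_\theta(f_\theta+\xi\in A_\theta)\le e^{CK}P_\theta(g_\theta+\xi\in A_\theta)^{1/2}.$$

Averaging over $\theta$ and using Jensen's inequality proves (6). $\square$

**A nearly nonexpansive estimator.** The next lemma serves for Theorems 2 and 4. In it and in the proof of Theorem 2, constants may depend on the fixed value of $K$.

**Lemma 3.** *Let $t=n^{-1/(2\beta+1)}$. There is $C_0$ such that the following holds for large $n$. If $t^{2\beta-1}\le\Lambda\le1/(2C_0)$ and $0<\delta\le\min(t,\Lambda/C_0)$, there is a map $T^*$, with Lipschitz constant at most $(1-C_0\Lambda)^{-1}$, having this property. Suppose that $\theta^0\in\Theta_K$ and $\xi\in\mathbb R^n$ satisfy*

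$$W^*\le\delta/C_0,\qquad |\langle\xi,R_{u,u'}\rangle|\le\tfrac12\Lambda(u'-u)^2 \tag{11}$$

*for all $u,u'\in[t,1-t]$ with $\min_k|u-\theta_k^0|\le\delta$. Then $T^*(f_{\theta^0}+\xi)=f_{\hat\theta}$ for some $\hat\theta\in\Theta_K$ with $|\hat\theta-\theta^0|\le\delta$.*

*Proof.* Write $\Delta f=f_{\theta'}-f_\theta$ and $\Delta g=g_{\theta'}-g_\theta$. We have

$$c|\Delta|\le\|\Delta f\|\le\|\Delta f\|_\infty\le C|\Delta|.$$

For $\alpha=1$, the lower bound holds because $\Delta f=-(\Delta_1+\dots+\Delta_k)$ on the $k$th gap. For $\alpha>1$, it holds because $|\Delta f|\ge c|\Delta|$ on $[5/6,1]$. By Lemma 1(c), $\|\Delta f-\Delta g\|^2\le Ct^{2\beta-1}|\Delta|^2$, so also $\|\Delta g\|\ge c|\Delta|$.

Call $(y,\theta)$ *admissible* if $\theta\in\Theta_K$ and

$$\langle y-f_\theta,\,g_{\theta'}-g_\theta\rangle\le\Lambda|\theta'-\theta|^2\quad\text{for all }\theta'\in\Theta_K. \tag{12}$$

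For two admissible pairs $(y,\theta)$ and $(y',\theta')$, adding their inequalities gives

$$\begin{aligned}\langle y'-y,\Delta g\rangle&\ge\langle\Delta f,\Delta g\rangle-2\Lambda|\Delta|^2\\&\ge\|\Delta f\|\,\|\Delta g\|-\tfrac12\|\Delta f-\Delta g\|^2-2\Lambda|\Delta|^2\\&\ge(1-C_0\Lambda)\|\Delta f\|\,\|\Delta g\| .\end{aligned}$$

Hence $\|y'-y\|\ge(1-C_0\Lambda)\|\Delta f\|$. The map $y\mapsto f_\theta$ is thus well defined and Lipschitz on the admissible pairs. By the theorem of Kirszbraun (1934), it extends to a map $T^*$ on $\mathbb R^n$ with the same Lipschitz constant.

Now let $y=f_{\theta^0}+\xi$, and define

$$N=\{\theta\in\Theta_K:|\theta-\theta^0|\le\delta\},\qquad F_k(\theta)=-\langle y-f_\theta,\gamma'(\cdot-\theta_k)\rangle .$$

Apply Brouwer's theorem to the projection of $\theta+F(\theta)$ onto $N$. This gives $\hat\theta\in N$ with

$$F(\hat\theta)\cdot(\theta'-\hat\theta)\le0\quad\text{for all }\theta'\in N. \tag{13}$$

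Take $\theta'=\theta^0$. Put $\Delta=\theta^0-\hat\theta$ and $\ell=-\sum_k\Delta_k\gamma'(\cdot-\hat\theta_k)$. By (5), Lemma 1(c) and $|\Delta|\le t$, we have $\|\ell-(f_{\theta^0}-f_{\hat\theta})\|=o(1)|\Delta|$. Therefore (13) and (8) give

$$0\ge\langle\xi,\ell\rangle+\langle f_{\theta^0}-f_{\hat\theta},\ell\rangle\ge-CW^*|\Delta|+c|\Delta|^2 .$$

For $C_0$ large, this forces $|\Delta|<\delta$. By convexity, (13) then holds for all $\theta'\in\Theta_K$.

Finally, (5), (13), (11) and Lemma 1(a) yield

$$\langle y-f_{\hat\theta},g_{\theta'}-g_{\hat\theta}\rangle\le\sum_k\langle\xi+f_{\theta^0}-f_{\hat\theta},R_{\hat\theta_k,\theta_k'}\rangle\le(\Lambda/2+C\delta)|\theta'-\hat\theta|^2 .$$

For $C_0$ large, $(y,\hat\theta)$ is therefore admissible. $\square$

**Proof of Theorem 2.** Here $\alpha=1$ and $t=n^{-1/3}$. We verify (11). With $\bar W(u)=(2t)^{-1}\int_{u-t}^{u+t}W(x)\,dx$, we have

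$$\langle\xi,R_{u,u'}\rangle=\int_u^{u'}\{\bar W(u)-\bar W(v)\}\,dv .$$

Let $B_k=\sup_x|W(x)-W(\theta_k^0)|/(t+|x-\theta_k^0|)$. Doob's inequality on the ranges $|x-\theta_k^0|\le2^jt$ gives

$$EB_k\le C\sum_{j\ge0}(n2^jt)^{-1/2}\le Ct .$$

Suppose $|u-\theta_k^0|\le t$. If $|v-u|\le t$, then $|\bar W'|\le4B_k$ between $u$ and $v$. If $|v-u|>t$, comparing both terms with $W(\theta_k^0)$ gives $|\bar W(u)-\bar W(v)|\le7B_k|v-u|$. Hence $|\langle\xi,R_{u,u'}\rangle|\le4B_k(u'-u)^2$.

Take $\delta=An^{-1/2}$ and $\Lambda=At$, with $A=A(K,\sigma,\varepsilon)$ large. By Markov's inequality, (11) holds with probability at least $1-\varepsilon$, for every $\theta^0$. Lemma 3 now proves (b).

For (a), split $\Theta_K$ into $m^K$ congruent cubes, where $m=\lfloor M^{1/K}\rfloor$, and call their centres $z_j$. The maps

$$T_j=f_{z_j}+(1-C_0\Lambda)(T^*-f_{z_j})$$

are nonexpansive. If $T^*(Y)=f_{\hat\theta}$ for some $\hat\theta\in\Theta_K$, let $\hat\jmath$ index the first cube containing $\hat\theta$. Otherwise let $\hat\jmath=1$. On the event (11), the uniform error is at most $C\delta+C\Lambda/m$. $\square$

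**Proof of Theorem 3.** Let $\rho=\mathcal R_p(T,\mathcal K_1)$, and take $n^{-1/3}\le\tau\le n^{-1/6}$. Define

$$h_u(x)=(\tau-|x-u|)_+,\qquad w=\tfrac14n^{-1/2}\tau^{-3/2}\le\tfrac14,\qquad q_u=f_u+wh_u .$$

Put $s_u=q_u-T(q_u+\xi)$ and $v_u=q_{u+\tau}-q_u$, so that $\|v_u\|_\infty\le2\tau$. Since $f_{u+\tau}-2f_u+f_{u-\tau}=h_u$,

$$\psi_{u,\tau}:=v_u-v_{u-\tau}=(1-2w)h_u+w(h_{u+\tau}+h_{u-\tau}).$$

Thus $h_u/2\le\psi_{u,\tau}\le\tau\,\mathbf 1(|x-u|\le2\tau)$.

Nonexpansiveness gives $\langle s_{u+\tau}-s_u,v_u\rangle\ge0$. Integrate this over $u\in[1/3,2/3-\tau]$, shift the variable in the first term, and take expectations:

$$\int_{1/3+\tau}^{2/3-\tau}E\langle s_u,\psi_{u,\tau}\rangle\,du\le4\tau^2\sup_{1/3\le u\le2/3}E\|s_u\|_1 . \tag{14}$$

We have $s_u=wh_u-\{T(q_u+\xi)-f_u\}$ and $n\|wh_u\|^2\le C$. So (7) gives $E\|s_u\|_1\le C(w\tau^2+\rho)$. With $e_u=T(f_u+\xi)-f_u$, it also gives

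$$E\langle s_u,\psi_{u,\tau}\rangle\ge cw\tau^3-C\{E\langle e_u,\psi_{u,\tau}\rangle^2\}^{1/2}.$$

Substitute these bounds in (14), divide by $\tau^{3/2}$ and absorb the term $C\tau n^{-1/2}$. We obtain

$$n^{-1/2}\le C\Big(\int_{1/3}^{2/3}E\langle e_u,\tau^{-3/2}\psi_{u,\tau}\rangle^2\,du\Big)^{1/2}+C\tau^{1/2}\rho . \tag{15}$$

For $p>2$, take $\tau=n^{-1/3}$. By Hölder's inequality the right side of (15) is at most $C\tau^{1/2-1/p}\rho$. This is the first claim.

For $p=2$, we may assume $\rho\le(\log n/n)^{1/2}$. The last term of (15) is then $o(n^{-1/2})$. Use all widths $\tau_j=2^jn^{-1/3}\le n^{-1/6}$, of which there are at least $c\log n$. For fixed $u$, the vectors $\tau_j^{-3/2}\psi_{u,\tau_j}$ have a Gram matrix with entries at most $C2^{-|j-j'|/2}$. Its operator norm is bounded, so

$$\sum_j\langle e_u,\tau_j^{-3/2}\psi_{u,\tau_j}\rangle^2\le C\|e_u\|^2 .$$

Squaring (15) and summing over $j$ gives $\log n/n\le C\rho^2$. $\square$

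**Proof of Theorem 4.** For $\alpha\ge3/2$ both lower bounds equal $cn^{-1/2}$. They follow by testing two locations at distance $n^{-1/2}$. We may therefore assume $\alpha<3/2$ in the next two steps.

*Lower bound for nonexpansive smoothers.* Take $t=n^{-1/(2\alpha+1)}$, so that $n\|b_\theta\|^2\le C$. Argue as for Theorem 1, using Lemma 2(b) with $r=\eta t^{2\alpha-1}$. The probability of an error at most $r$ is bounded by $C(\eta+t^{3-2\alpha})^{1/2}$. This is below $1/2$ for small $\eta$ and large $n$.

*Lower bound for convex smoothers.* Let $\rho=\mathcal R_\infty(T,\mathcal K_\alpha)$, and let $U(y)$ be the minimum value in (2). The function $U$ is convex and continuously differentiable, with gradient $y-T(y)$ (Moreau, 1965). So $\bar U(f)=EU(f+\xi)$ is convex, with gradient $f-ET(f+\xi)$.

If $\|v\|^2\le8/n$, then (7) gives $\|\nabla\bar U(f_\theta+v)-v\|_\infty\le C\rho$. Writing $H(\theta)=\bar U(f_\theta)$ and integrating, we find

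$$\big|\bar U(f_\theta+v)-H(\theta)-\tfrac12\|v\|^2\big|\le C\rho\|v\|_1,\qquad |H(\theta)-H(\theta')|\le C\rho|\theta-\theta'|. \tag{16}$$

Take $\tau=n^{-1/3}$ and $\theta\in[1/3+\tau,2/3-\tau]$, and put

$$h=\tfrac12(f_{\theta+\tau}+f_{\theta-\tau})-f_\theta,\qquad v=\tau\,\mathbf 1(|x-\theta|\le\tau/2).$$

The scaling argument of Lemma 1 gives

$$\|h\|_1+\|v\|_1\le C\tau^2,\qquad \|h\|^2\le C\tau^{2\alpha+1}=o(\tau^{\alpha+2}),\qquad \langle v,h\rangle\ge c\tau^{\alpha+2}.$$

The point $f_\theta+v$ is the midpoint of the two points $f_{\theta\pm\tau}+v-h$. Convexity of $\bar U$ and (16) imply

$$\tfrac12\{H(\theta+\tau)+H(\theta-\tau)\}-H(\theta)\ge\langle v,h\rangle-\tfrac12\|h\|^2-C\rho\tau^2\ge c\tau^{\alpha+2}-C\rho\tau^2 .$$

Sum over a maximal progression of step $\tau$. The left side telescopes and is at most $C\rho\tau$ by (16). Hence $\rho\ge c\tau^\alpha=cn^{-\alpha/3}$.

*A noise bound.* Let $\alpha>1$, and let $t$ be $n^{-1/3}$ or $n^{-1/(2\beta+1)}$. On $[-1,1]$, the function $\gamma''$ is Hölder continuous with exponent $\min(\alpha-1,1)$ and constant $C/t$. Apply Lemma 1(c) and a union bound on a grid of polynomial size. With probability at least $1-1/n$,

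$$W^*\le C(\log n/n)^{1/2},\qquad |\langle\xi,R_{u,u'}\rangle|\le Cn^{-1/2}t^{\beta-3/2}(\log n)(u'-u)^2 \tag{17}$$

for all $u,u'\in[t,1-t]$. Both estimators below take values in $[0,1]^n$. The complementary event thus adds at most $n^{-1/2}$ to the risk.

*Upper bound for nonexpansive smoothers.* Apply Lemma 3 with $\delta=A(\log n/n)^{1/2}$ and $\Lambda=At^{2\beta-1}\log n$, for large $A$. Then (17) implies (11). Take $(1-C_0\Lambda)T^*$ and clip each coordinate to $[0,1]$. This map is nonexpansive, and its error on (17) is at most $C\Lambda$.

*Upper bound for convex smoothers.* Take $t=n^{-1/3}$, $\omega=n^{-\beta/3}\log n$ and $\Lambda=A\omega$. Define

$$J(g)=\min\Big\{\Lambda\int\theta^2\,d\mu(\theta):\ \mu\text{ a probability measure on }\Theta_1,\ \int g_\theta\,d\mu(\theta)=g\Big\},$$

with $\min\emptyset=\infty$. This function is convex and lower semicontinuous.

Let $\hat\theta$ minimise $\frac12\|Y-g_\theta\|^2+\Lambda\theta^2$ over $\Theta_1$. Put $\Delta=\hat\theta-\theta^0$, where $\theta^0$ is the true location. On (17), comparison with $\theta^0$, together with (8) and Lemma 1, gives

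$$c\Delta^2+\Lambda\{\hat\theta^2-(\theta^0)^2\}\le\langle\xi-b_{\theta^0},g_{\hat\theta}-g_{\theta^0}\rangle\le C\omega|\Delta| .$$

Thus $|\Delta|\le C(\omega+\Lambda)$ and $\Delta_+\le C\omega$, with $C$ independent of $A$.

Let $\zeta=Y-g_{\hat\theta}=\xi-b_{\theta^0}+g_{\theta^0}-g_{\hat\theta}$. Since $b\ge0$ and $g_\theta$ is nonincreasing in $\theta$, we have $\zeta\le\xi+C\omega$ coordinatewise. For $A$ large, (17) and Lemma 1(a) give $\langle\zeta,R_{\hat\theta,\theta'}\rangle\le\Lambda(\theta'-\hat\theta)^2$. The first-order condition for $\hat\theta$ and (5) then yield

$$\langle\zeta,g_{\theta'}-g_{\hat\theta}\rangle\le2\Lambda\hat\theta(\theta'-\hat\theta)+\Lambda(\theta'-\hat\theta)^2=\Lambda(\theta'^2-\hat\theta^2),\qquad\theta'\in\Theta_1 .$$

Integrating against $\mu$ gives $\langle\zeta,g-g_{\hat\theta}\rangle\le J(g)-\Lambda\hat\theta^2\le J(g)-J(g_{\hat\theta})$ for all $g$. So $\zeta$ is a subgradient of $J$ at $g_{\hat\theta}$, which means $T(Y)=g_{\hat\theta}$. The error is at most $C|\Delta|+Ct^\beta\le C\omega$. $\square$

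**Proof of Corollary 1.** Let $\Psi_\lambda$ be the criterion minimised by $T_\lambda(y)$. If $\max_l|\log(\lambda_l/\lambda_l')|\le\delta$, then $e^{-\delta}\Psi_\lambda\le\Psi_{\lambda'}\le e^\delta\Psi_\lambda$. Strong convexity and $\Psi_\lambda(0)=\|y\|^2/2$ give

$$\|T_\lambda(y)-T_{\lambda'}(y)\|^2\le2\{\Psi_\lambda(T_{\lambda'}(y))-\Psi_\lambda(T_\lambda(y))\}\le(e^{2\delta}-1)\|y\|^2 .$$

Take $\delta=n^{-5}$. A $\delta$-net for $\log\lambda$ has $M\le n^{7d}$ points. Outside an event of probability $e^{-cn}$, we have $\|Y\|\le K+2\sigma$. Since $\|\cdot\|_\infty\le n^{1/2}\|\cdot\|$, every $T_\lambda(Y)$ is then within uniform distance $1/n$ of a fit from the net.

Apply Theorem 1 with $r=2cn^{-1/3-8d/K}$. For large $n$, $Kn^{-1/3}\le cn^{-1/6}\le cn^{-8d/K}$. For small $c$, the right side of (6) is therefore at most $n^{7d/2}n^{-4d}=n^{-d/2}$. $\square$

**Proof of Corollary 2.** The posterior is a mixture of $M$ log-concave posteriors. If it gives mass at least $2/3$ to a closed ball, so does one of its components. A log-concave measure gives mass at least $1/e$ to every closed half-space containing its mean (Lovász and Vempala, 2007). Since $2/3>1-1/e$, the mean of that component lies in the ball. Now apply Theorem 1 to the $M$ posterior means of Example 2. $\square$

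**Proof of Theorem 5.** (a) The bound $cn^{-(p+1)/(3p)}$ is Theorem 3. The bound $cn^{-s/(2s+1)}$ holds for all estimators by the usual hypercube construction (Tsybakov, 2009, Chapter 2), with smooth bumps in $[0,1/4]$ added to $(x-1/2)_+$.

(b) Split the design recursively into nearly equal halves, until all blocks have at most $s$ points. Let $\mathcal V_j$ be the space of piecewise polynomials of degree less than $s$ on the blocks of level $j$.

As in Alpert (1993), the orthogonal complement of $\mathcal V_j$ in $\mathcal V_{j+1}$ has an orthonormal basis with at most $s$ elements $\chi$ per block. Each is supported on its block and is orthogonal to polynomials of degree less than $s$. Also $\|\chi\|_\infty\le C2^{j/2}$, because the maximum and the root mean square of such a polynomial on consecutive design points are comparable. Complete the basis with an orthonormal basis of $\mathcal V_0$.

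For a block lying on one side of $\theta$, we have $|\langle f,\chi\rangle|\le C2^{-j(s+1/2)}$. At each level at most one block remains. There $|\langle f,\chi\rangle|\le C2^{-3j/2}$, since $f$ is Lipschitz.

Take $J(g)=\lambda\sum_\chi|\langle g,\chi\rangle|$ with $\lambda=3\sigma(\log n/n)^{1/2}$, which gives soft thresholding. The error in each coefficient is at most

$$\min(|\langle f,\chi\rangle|,2\lambda)+(|\langle\xi,\chi\rangle|-\lambda)_+ .$$

The second terms contribute $O(1/n)$ to the risk. The first terms contribute at most

$$C\lambda+C\sum_j2^{j/2}\min(2^{-j(s+1/2)},\lambda)+C\sum_j2^{j(1/2-1/p)}\min(2^{-3j/2},\lambda).$$

For $p>2$, this is at most $C\lambda^{2s/(2s+1)}+C\lambda^{2(p+1)/(3p)}\le C\lambda^{2\nu}$.

(c) Let $h=(\log n/n)^{1/(2s+1)}$. Let $\|v\|_*$ be the largest absolute average of $v$ over $\lceil nh\rceil$ consecutive design points. From a countable dense subset of $\mathcal F_s$, choose $\hat f$ minimising $\|Y-\hat f\|_*$ to within $h^s$. Then

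$$\|\hat f-f\|_*\le\omega:=2\|\xi\|_*+h^s,\qquad E\omega^2\le Ch^{2s}.$$

It suffices to prove that $\|\hat f-f\|_\infty\le C\omega$.

Let $\theta\le\theta'$ be the two kink locations. Let $D=\pm(\hat f-f)$, with the sign chosen so that $D'$ jumps by $+1$ at $\theta$ when $\theta<\theta'$. On each of $[0,\theta]$, $[\theta,\theta']$ and $[\theta',1]$, the function $D$ is $C^s$ with derivatives bounded by $2L$.

Consider one of these intervals with length at least $8sh$. By the intermediate value theorem, each averaging window inside it spans a point where $|D|\le\omega$. Using alternate windows, we find $s$ such points within $Ch$ of any given point, separated by at least $h$. Taylor's formula and Lagrange interpolation then give $|D|\le C\omega$ and $|D'|\le C\omega/h$ on the interval. This covers both outer intervals, and the middle one unless $\theta'-\theta<8sh$.

In that last case, suppose first that $\omega\ge c_0h$, for a small constant $c_0$. Then $|D|\le C\omega+Ch\le C\omega$ on $[\theta,\theta']$, because $D$ is Lipschitz. If instead $\omega<c_0h$, then $D'\ge1-C\omega/h-Ch>0$ on $(\theta,\theta')$. So $D$ is monotone there, and is bounded by its values at the two endpoints. $\square$
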